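\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\dL}{d_{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\hol}{hol}

\begin{document}

\title{On the Regularity of Foliated Optimal Transport}
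\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the regularity of quadratic optimal transport along the leaves of a Riemannian foliation of a closed manifold. The leaves may be dense. When they are aspherical, we prove that they are flat if and only if the following property holds: whenever some leaf-preserving diffeomorphism carries one smooth density to another, the optimal foliated plan is unique and is given by a diffeomorphism with smooth displacement field. No arithmetic or smallness condition is needed. For leaves of arbitrary geometry, we obtain the same conclusion for nearby densities. Both results fail for foliations that are not Riemannian.
\end{abstract}

\maketitle

\section{Introduction}

The regularity of optimal maps is one of the places where optimal transport detects the geometry of the underlying space. On a closed Riemannian manifold, the optimal plan for the quadratic cost between two smooth positive densities is unique and is induced by a map \cite{Bre91, McC01}. On a flat torus this map is a diffeomorphism \cite{Cor99}. If the sectional curvature is negative somewhere, it can be discontinuous \cite{Loe09}. In this work we determine what becomes of this dichotomy when mass may move only along the leaves of a foliation.

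The constrained problem was introduced by Ledesma, Possobon and Rodrigues \cite{LPR26}. When the leaves are the fibers of a Borel map, they reduced it to a family of classical problems, one on each leaf. They also pointed out that this hypothesis excludes basic examples, such as an irrational linear foliation of the torus. For foliations with dense leaves, regularity is a new problem. Each leaf carries infinite mass, the Monge-Amp\`ere equation is elliptic only in the directions of the leaves, and its linearization has small divisors. It is not clear that the optimal map should even be continuous, since passing to a nearby leaf perturbs the data along an entire noncompact manifold.

To fix the setting, let $X$ be a closed connected Riemannian manifold with a smooth foliation $\F$ of dimension $k$. The leaves carry the induced metric. We write $\dL$ for the intrinsic distance in the leaves, with $\dL=+\infty$ between distinct leaves. A transport plan is \emph{foliated} if it is concentrated on $\{\dL<+\infty\}$, and the foliated cost is
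\[
W_{2,\F}^2(\mu,\nu):=\inf\Bigl\{\int \dL^2\,d\gamma:\ \gamma\text{ is a foliated plan between }\mu\text{ and }\nu\Bigr\}.
\]
This makes sense for every foliation, because $\dL$ is Borel \cite[Lemma 2.9]{LPR26}. We assume that $\F$ is \emph{Riemannian}, that is, its normal bundle has a metric invariant under holonomy. No relation between this transverse metric and the metric of $X$ is required. The following structure theorem will be needed at several points.

\begin{theorem}[{\cite{Mol88}}]\label{thm:molino}
Let $\widehat X$ be a component of the bundle of orthonormal frames of the normal bundle of $\F$. Then $\F$ lifts to a Riemannian foliation $\widehat\F$ of $\widehat X$, invariant under the structure group, whose leaves cover those of $\F$. Moreover:
\begin{enumerate}[leftmargin=*]
\item the normal bundle of $\widehat\F$ has a canonical frame, represented by vector fields whose flows preserve $\widehat\F$;
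\item the leaf closures of $\widehat\F$ are the fibers of a fibration $\widehat X\to W$, and every leaf is dense in its fiber;
\item over a small ball $U\subset W$, the foliation is the product of a Lie foliation of the fiber with the foliation of $U$ by points.
\end{enumerate}
\end{theorem}

Let $m$ be the measure given in foliated charts by the product of the leaf volume and the transverse volume, normalized to have mass one. A \emph{smooth density} is a probability measure $fm$ with $f$ smooth and positive. A \emph{tangent field} is a section of $T\F$, and $\exp$ is the exponential map of the leaves. We say that the problem between $\mu$ and $\nu$ is \emph{smoothly solvable} if there is a smooth tangent field $w$ on $X$ such that
\[
T(x):=\exp_x w(x)
\]
is a diffeomorphism of $X$ and $(\mathrm{id},T)_*\mu$ is the unique optimal foliated plan. An obvious necessary condition is that some diffeomorphism preserving every leaf carries $\mu$ to $\nu$. Our first main result characterizes the geometries for which this condition is sufficient.

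\begin{maintheorem}\label{main:A}
Let $\F$ be a Riemannian foliation of a closed Riemannian manifold $X$, and assume that the universal covers of the leaves are contractible. The following are equivalent.
\begin{enumerate}[leftmargin=*]
\item[(i)] The leaves are flat.
\item[(ii)] Whenever a diffeomorphism of $X$ preserving every leaf carries a smooth density $\mu$ to a smooth density $\nu$, the problem between $\mu$ and $\nu$ is smoothly solvable.
\end{enumerate}
\end{maintheorem}

Theorem \ref{main:A} combines Lemma \ref{lem:cohomologous}, Propositions \ref{prop:negative} and \ref{prop:splitting}, and Theorem \ref{thm:flat}. The densities in (ii) may be far apart, and there is no Diophantine condition on the foliation. By Lemma \ref{lem:cohomologous}, the hypothesis in (ii) is the solvability of the linear equation $\dv h=f-g$ by a smooth tangent field $h$, where $\mu=fm$ and $\nu=gm$. Thus, for flat leaves, the nonlinear problem has no obstruction beyond the linear one.

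Curvature obstructs regularity only for large perturbations. Our second main result holds for leaves of any geometry and topology.

\begin{maintheorem}\label{main:B}
Let $\F$ be a Riemannian foliation of a closed Riemannian manifold $X$, and let $\nu=gm$ be a smooth density. There exist $r\in\mathbb N$ and $\eps>0$ such that, for every smooth tangent field $h$ with $\|h\|_{C^r(X)}<\eps$, the problem between $(g+\dv h)m$ and $\nu$ is smoothly solvable.
\end{maintheorem}

Theorem \ref{main:B} is proved in Section \ref{sec:monge}. Example \ref{ex:shear} shows that neither theorem survives without the Riemannian hypothesis, even for foliations by straight lines. We do not settle the global problem for leaves that are not aspherical. It contains the classical regularity problem on closed manifolds of nonnegative curvature, as the case of a single leaf.

The main work is the implication (i)$\Rightarrow$(ii). A leaf returns close to each of its points, and every such return gives an approximate symmetry of the equation. The returns can be arbitrarily slow. We show, however, that returns with precision $\delta$ are plentiful at all but $O(\log^2(1/\delta))$ dyadic scales. This makes the errors summable in two iterations that descend from the infinite scale to the unit scale. The first bounds the Hessian of the potential along the leaves. The second bounds the displacement and all its transverse derivatives.

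\medskip

\noindent\emph{Related work.} For a single leaf, Theorem \ref{main:A} reduces to the results of Cordero-Erausquin \cite{Cor99}, based on Caffarelli's theory \cite{Caf90, Caf91}, and of Loeper \cite{Loe09}, and Theorem \ref{main:B} is due to Delano\"e \cite{Del04}. The counterexample in Proposition \ref{prop:negative} adapts the constructions of \cite{MTW05, Loe09}. For product foliations, transverse regularity means dependence on a parameter, which is studied in \cite{Bon13, GS24}. Huesmann and Sturm \cite{HS13} and Huesmann \cite{Hue16} proved existence and uniqueness of optimal equivariant couplings of random measures. Their theory covers measure-preserving actions of $\R^k$, and gives maps that are measurable in the transverse variable. The linear model for our results is the theorem of \'Alvarez L\'opez and Kordyukov \cite{AK01} that the leafwise Hodge decomposition of a Riemannian foliation preserves smoothness. Lemma \ref{lem:linear} is a variant of it, which we prove by the conjugation device of Ebin and Marsden \cite{EM70}.

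The large-scale analysis draws on homogenization. Kozlov \cite{Koz78} constructed correctors for linear quasiperiodic equations under a Diophantine condition, and Armstrong and Shen \cite{AS16} derived Lipschitz estimates from a Dini condition on the scales. Recently, Niu, Wang, Xu and Zhuge \cite{NWXZ26} obtained Lipschitz estimates for linear quasiperiodic equations with arbitrary frequencies, by counting resonant scales in Fourier space. Lemma \ref{lem:recurrence} is a geometric counterpart of their count, and needs no Fourier analysis. Comparison with constant Monge-Amp\`ere equations at large scales appears in \cite{CL04} for periodic data, and large-scale regularity for optimal transport is developed in \cite{GHO21}. The use of differences along periods goes back at least to \cite{MS92}, and the bootstrap in Lemma \ref{lem:lipschitz} follows \cite[Section 5.3]{CC95}. We know of no published result on the transverse smoothness of optimal maps along dense leaves.

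\medskip

Section \ref{sec:monge} gives a criterion for optimality, develops the linear theory and proves Theorem \ref{main:B}. Section \ref{sec:geometry} shows that flatness is necessary in Theorem \ref{main:A}, and reduces its sufficiency to foliations defined by actions of $\R^k$. Section \ref{sec:along} contains the recurrence lemma and the estimates along the leaves. Section \ref{sec:across} establishes the estimates across the leaves, completes the proof of Theorem \ref{main:A}, and ends with examples.

\section{Monge problem}\label{sec:monge}

The operators $\nabla$, $\dv$ and $D$ are taken along the leaves, and we identify tangent fields with leafwise one-forms by means of the metric. Since the transverse volume is invariant under holonomy, $\int\dv h\,dm=0$ for every smooth tangent field $h$. Two smooth densities $fm$ and $gm$ are \emph{cohomologous} if $f-g=\dv h$ for such a field.

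\begin{lemma}\label{lem:cohomologous}
Two smooth densities are cohomologous if and only if a diffeomorphism of $X$ preserving every leaf carries one to the other.
\end{lemma}

\begin{proof}
If $f-g=\dv h$, the flow of the tangent field $h/((1-s)f+sg)$, $0\le s\le1$, carries $fm$ to $gm$, as in \cite{Mos65}.

Conversely, let $\Phi$ preserve every leaf. Call a point $x$ good if there is a composition $\Psi$ of flows of tangent fields such that $\Psi^{-1}\Phi$ fixes $x$ and preserves every plaque near $x$. Suppose that all points are good, and write $\mu$ as a finite sum of smooth measures $\mu_i$ with small supports. For a suitable $\Psi$, the measure $\mu_i-(\Psi^{-1}\Phi)_*\mu_i$ is compactly supported in a chart and has zero integral on every plaque, so it is a leafwise divergence. The flow of a tangent field also changes a smooth measure by a leafwise divergence. Hence $\mu$ and $\Phi_*\mu$ are cohomologous.

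It remains to see that all points are good. Any two plaques of a leaf are related by one of countably many holonomy maps between compact pieces of transversals, and the set where $\Phi$ agrees transversally with a given one is closed. By Baire's theorem, the good points are dense. Therefore $\Phi$ preserves the transverse metric, and it lifts to a diffeomorphism $\widehat\Phi$ of the transverse frame bundle preserving the canonical frame. An isometry is determined by its first jet, so $x$ is good if and only if $\widehat\Phi$ preserves the lifted leaf through a frame at $x$. The flows of the canonical frame act transitively on the leaves of $\widehat X$, and they commute with $\widehat\Phi$ up to displacements along the leaves. Since $\widehat\Phi$ preserves one leaf of $\widehat X$, it preserves all of them.
\end{proof}

For a smooth self-map $\Psi$ of an oriented Riemannian manifold, write $\Psi^*g:=g(\Psi)\det D\Psi$. For a smooth family of such maps, Cartan's formula reads
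\begin{equation}\label{eq:cartan}
\partial_s(\Psi_s^*g)=\dv\bigl(g(\Psi_s)\adj(D\Psi_s)\,\partial_s\Psi_s\bigr),
\end{equation}
where $\adj$ is the adjugate. Given a tangent field $w$, set $T_w(x):=\exp_xw(x)$. Applying \eqref{eq:cartan} on the universal covers of the leaves, we obtain
\[
T_w^*g=g+\dv\A(w),\qquad \A(w):=\int_0^1g(T_{sw})\adj(DT_{sw})\,\partial_sT_{sw}\,ds .
\]
The values of $\A(w)$ and $T_w^*g$ at $x$ are smooth functions of $(x,w(x),\nabla w(x))$. If $f-g=\dv h$, the Monge-Amp\`ere equation $T_w^*g=f$ becomes
\begin{equation}\label{eq:main}
\dv\bigl(\A(w)-h\bigr)=0 .
\end{equation}
By \eqref{eq:cartan} again, the derivative of $\A$ at $w$ satisfies
\begin{equation}\label{eq:linearized}
\dv\bigl(\A'(w)\alpha\bigr)=\dv(a_w\alpha),\qquad a_w:=g(T_w)\adj(DT_w)\,(D\exp_x)_{w(x)} .
\end{equation}
In particular $a_0=gI$, and $a_w=g(T_w)\adj(I+\nabla w)$ when the leaves are flat.

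The displacement field need not be the gradient of a function on $X$. The following weaker property is enough.

\begin{definition}\label{def:brenier}
Let $f,g$ be smooth positive functions. A \emph{Brenier field} for $(f,g)$ is a smooth tangent field $w$ that is a uniform limit of gradients of smooth functions on $X$ and has the following property. On the universal cover of every leaf, where $w=\nabla u$, the map $T=T_w$ is a diffeomorphism, $T^*g=f$, and
\begin{equation}\label{eq:calibration}
u(p)+\tfrac12|w(p)|^2<u(p')+\tfrac12d(p',Tp)^2\qquad\text{for all }p'\ne p .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:brenier}
There is at most one Brenier field for $(f,g)$. If it exists, the problem between $\mu=fm$ and $\nu=gm$ is smoothly solvable, and $W_{2,\F}^2(\mu,\nu)=\int|w|^2\,d\mu$.
\end{proposition}

\begin{proof}
The lift of $T$ to the universal cover of a leaf is bijective and commutes with deck transformations, so $T$ is bijective on each leaf. On local transversals, $T$ acts by holonomy. Hence $T$ is a diffeomorphism of $X$, its Jacobian with respect to $m$ is the leafwise one, and $T_*\mu=\nu$.

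Let $\lambda$ be a measure on $T\F$ with $\int|\xi|^2d\lambda<+\infty$, whose images under $(x,\xi)\mapsto x$ and $(x,\xi)\mapsto\exp_x\xi$ are $\mu$ and $\nu$. Lift $x$ to a point $p$ of the universal cover of its leaf, put $p_*:=T^{-1}(\exp_p\xi)$, and let $x_*\in X$ be the projection of $p_*$. Both $x$ and $x_*$ have law $\mu$. The quantity $J:=u(p_*)-u(p)$ does not depend on the lift. If $\nabla v_j\to w$ uniformly, then
\[
\bigl|J-(v_j(x_*)-v_j(x))\bigr|\le(|\xi|+\|w\|_\infty)\,\|w-\nabla v_j\|_\infty ,
\]
and therefore $\int J\,d\lambda=0$. By \eqref{eq:calibration} and continuity,
\[
\tfrac12|\xi|^2\ge\tfrac12d(p,Tp_*)^2\ge J+\tfrac12|w(x_*)|^2 .
\]
Thus $\int|\xi|^2d\lambda\ge\int|w|^2d\mu$. If equality holds, then almost everywhere $p_*=p$ and $\xi$ is the initial velocity of a minimizing geodesic from $p$ to $Tp$. As $p$ minimizes $u+\frac12d(\cdot,Tp)^2$, the first variation formula gives $\xi=w(x)$.

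Applying this to the graph of a second Brenier field, and exchanging the roles, proves uniqueness. Finally, every foliated plan of finite cost lifts to such a measure $\lambda$ with the same cost, by a Borel selection of minimizing geodesics \cite[Theorem 28.8]{Kec95}. The plan induced by $T$ costs at most $\int|w|^2d\mu$, so it is the unique minimizer.
\end{proof}

\begin{remark}\label{rem:descent}
A \emph{compact extension} of $(X,\F)$ is a connected principal bundle over $X$ with compact structure group, carrying an invariant Riemannian foliation whose leaves cover those of $\F$. We give these leaves the lifted metric. If the lifts of $f$ and $g$ have a Brenier field, it is invariant under the structure group, by uniqueness. It then descends to a Brenier field for $(f,g)$, since the approximating functions can be averaged over the group. So we may pass to compact extensions when constructing Brenier fields.
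\end{remark}

We call $\F$ \emph{homogeneous} if there are vector fields $Y_1,\dots,Y_N$ that span $TX$ at every point and whose flows preserve $\F$. By Theorem \ref{thm:molino}, every Riemannian foliation has a homogeneous compact extension. Assume that $\F$ is homogeneous, and let $\sigma_t$, $t\in\R^N$, be the time-one flow of $\sum t_iY_i$. It acts on leafwise one-forms by pull-back, $\alpha\mapsto\sigma_t^*\alpha$, and on fluxes by
\[
\sigma_t^\sharp F:=J_t\,(D\sigma_t)^{-1}F\circ\sigma_t ,
\]
where $J_t$ is the Jacobian of $\sigma_t$ with respect to $m$. Then
\[
\int\langle\sigma_t^\sharp F,\sigma_t^*\alpha\rangle\,dm=\int\langle F,\alpha\rangle\,dm,\qquad \dv\sigma_t^\sharp F=J_t\,(\dv F)\circ\sigma_t .
\]
Since the $Y_i$ span $TX$, a section belongs to the Sobolev space $H^s=H^s(X)$, $s\in\mathbb N$, if and only if its orbit under either action is of class $C^s$ near $t=0$ with values in $L^2$. The derivatives at $t=0$ define an equivalent norm.

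Let $\G$ be the closure in $L^2$ of $\{\nabla v:v\in C^\infty(X)\}$, and let $Q$ be the orthogonal projection onto $\G$. The space $\G$ is invariant under $\sigma_t^*$, and $QF=0$ if and only if $\dv F=0$.

\begin{lemma}\label{lem:linear}
Let $\F$ be homogeneous, and let $a$ be a smooth field of symmetric positive definite endomorphisms of $T\F$. For $F\in H^s$ there is a unique $\alpha\in\G$ with $\dv(a\alpha-F)=0$, and
\[
\|\alpha\|_{H^s}\le C\|F\|_{H^s},\qquad\|\nabla\alpha\|_{H^s}\le C\bigl(\|F\|_{H^s}+\|\dv F\|_{H^s}\bigr).
\]
Every smooth element of $\G$ is a $C^\infty$ limit of gradients. In particular, its primitive on the universal cover of a leaf grows sublinearly.
\end{lemma}

\begin{proof}
Existence and uniqueness follow from the Lax-Milgram theorem. For $0<\lambda\le1$, let $\mathcal H$ be the completion of $C^\infty(X)$ for the norm $(\lambda\|v\|_{L^2}^2+\|\nabla v\|_{L^2}^2)^{1/2}$, and let $v_\lambda\in\mathcal H$ solve $\lambda v-\dv(a\nabla v)=-\dv F$. Then $v=v_\lambda\circ\sigma_t$ satisfies
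\[
\lambda\int J_t\,v\chi\,dm+\int\langle a_t\nabla v,\nabla\chi\rangle\,dm=\int\langle\sigma_t^\sharp F,\nabla\chi\rangle\,dm\qquad(\chi\in\mathcal H),
\]
where $a_t=\sigma_t^\sharp\,a\,(\sigma_t^*)^{-1}$ is smooth in $(t,x)$. The bilinear form on the left is coercive and smooth in $t$, with bounds independent of $\lambda$. The right-hand side is of class $C^s$ in $t$. Hence $t\mapsto v_\lambda\circ\sigma_t$ is of class $C^s$ with values in $\mathcal H$. It follows that $v_\lambda\in H^s$ and $\|\nabla v_\lambda\|_{H^s}\le C\|F\|_{H^s}$, uniformly in $\lambda$.

As $\lambda\to0$, we have $\lambda v_\lambda\to0$ in $L^2$, so $\nabla v_\lambda$ converges weakly to $\alpha$. This gives the first estimate. Taking $a=I$ and a smooth $F\in\G$ gives the assertion on $C^\infty$ limits. Sublinear growth follows because functions on $X$ are bounded.

For the second estimate, work in a foliated chart. Each partial derivative of $\alpha$ of order at most $s$ is closed along the plaques, and satisfies the differentiated equation. Apply the interior $H^2$ estimate to its primitive on each plaque, integrate over the transversal, and argue by induction on the order.
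\end{proof}

\begin{proposition}\label{prop:open}
Let $\F$ be homogeneous. Let $w_0\in\G$ be a smooth solution of \eqref{eq:main} for a smooth field $h_0$, and assume that $a_{w_0}$ is symmetric and positive definite. Then there is $r$ such that, for every smooth $h$ close enough to $h_0$ in $C^r(X)$, equation \eqref{eq:main} has a smooth solution $w\in\G$. Moreover, $w\to w_0$ in $C^1(X)$ as $h\to h_0$ in $C^r(X)$.
\end{proposition}

\begin{proof}
Fix $s>\frac12\dim X+1$ and $r=s+1$. Consider the Hilbert spaces
\[
\G^s:=\{\alpha\in\G:\alpha,\nabla\alpha\in H^s\},\qquad\mathcal Z^s:=\{F\in H^s:\dv F\in H^s\}.
\]
The action $\sigma_t^*$ is strongly continuous on $\G^s$, and averaging over $t$ shows that smooth fields are dense in $\G^s$. By Lemma \ref{lem:linear}, $Q:\mathcal Z^s\to\G^s$ is bounded.

Put $\A_t(w):=\sigma_t^\sharp\A((\sigma_t^*)^{-1}w)$. Both $\A_t(w)$ and its divergence are smooth functions of $(t,x,w,\nabla w)$. Therefore $(t,w)\mapsto Q\A_t(w)$ is a smooth map from $\R^N\times\G^s$ to $\G^s$. By \eqref{eq:linearized}, its derivative in $w$ at $(0,w_0)$ is $\alpha\mapsto Q(a_{w_0}\alpha)$, which is an isomorphism by Lemma \ref{lem:linear}. The implicit function theorem gives a smooth map $\mathcal S(t,H)$, defined near $(0,Qh_0)$, which is the only solution of $Q\A_t(w)=H$ near $w_0$.

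For smooth $h$ near $h_0$, the field $w=\mathcal S(0,Qh)$ solves \eqref{eq:main}. Then $Q\A_t(\sigma_t^*w)=Q\sigma_t^\sharp h$, so local uniqueness gives $\sigma_t^*w=\mathcal S(t,Q\sigma_t^\sharp h)$ for small $t$. The right-hand side is smooth in $t$. Hence $w$ is smooth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main:B}]
By Remark \ref{rem:descent}, we may assume that $\F$ is homogeneous. Proposition \ref{prop:open}, with $w_0=h_0=0$, gives a smooth solution $w\in\G$ with $|w|+|\nabla w|\le\delta$, where $\delta$ is as small as we wish. It is a uniform limit of gradients by Lemma \ref{lem:linear}.

The universal covers of the leaves have uniformly bounded curvature, and their injectivity radii have a positive lower bound. Fix a point $p'$ in one of them. Since $|\nabla u|\le\delta$, the function $u+\frac12d(\cdot,p')^2$ attains its minimum, and all minimizers lie within distance $2\delta$ of $p'$. For small $\delta$, this function is strictly convex on the ball of radius $3\delta$ about $p'$. Its critical points in that ball are exactly the solutions of $T_wp=p'$. So $T_w$ is bijective and \eqref{eq:calibration} holds. Finally $\det DT_w>0$, by the equation. Thus $w$ is a Brenier field, and Proposition \ref{prop:brenier} applies.
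\end{proof}

The next example shows the role of the invariant transverse metric.

\begin{example}\label{ex:shear}
Let $\vartheta:\R/\Z\to[0,\pi/2)$ be smooth, and positive exactly on $(0,1/2)$. Foliate the flat torus $\mathbb T^3$ by the lines tangent to
\[
E=(\cos\vartheta(x_3),\sin\vartheta(x_3),0).
\]
For $0<\eps<1/(2\pi)$, put $w=\eps\sin(2\pi x_2)E$ and $f=1+\dv w$. The leaf-preserving diffeomorphism $x\mapsto x+w(x)$ carries $f\,dx$ to $dx$.

Every foliated plan disintegrates into foliated plans on the tori $\{x_3=c\}$, where the foliation is linear. If $\vartheta(c)>0$, then $w$ is the leafwise gradient of $-\eps\cos(2\pi x_2)/(2\pi\sin\vartheta(c))$, and it is a Brenier field on that torus. If $\vartheta(c)=0$, then $f=1$ and the identity is optimal. Hence the unique optimal map equals $x+w(x)$ on $\{0<x_3<1/2\}$ and $x$ elsewhere. It is discontinuous, however small $\eps$ is.
\end{example}

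\section{Geometry of the leaves}\label{sec:geometry}

We first prove that (ii) implies (i) in Theorem \ref{main:A}.

\begin{proposition}\label{prop:negative}
Suppose that a leaf has a negative sectional curvature at some point. Then there are cohomologous smooth densities for which no optimal foliated plan is induced by a map $T_w$ with $w$ continuous.
\end{proposition}

\begin{proof}
\emph{Step 1: the densities.} Work in a foliated chart, with plaques indexed by $\tau$. For $\tau$ in a small ball $V$, choose smoothly a point $\bar x$ of the plaque and orthonormal vectors $e_1,e_2$ spanning a negatively curved plane at $\bar x$. Put
\[
y_\pm:=\exp_{\bar x}(\pm\eps e_1),\qquad x':=\exp_{\bar x}(\eps e_2).
\]
The expansion of the distance in normal coordinates gives $\dL(x',y_\pm)^2=2\eps^2-\frac13K\eps^4+O(\eps^5)$, where $K<0$ is the curvature. Fix $\eps$ so small that, for all $\tau\in V$,
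\begin{equation}\label{eq:hinge}
\dL(x',y_\pm)^2>2\eps^2 ,
\end{equation}
and the leafwise ball $B(\bar x,10\eps)$ is convex and lies in the plaque.

Let $Z:=\{y_\pm(\tau):\tau\in V\}$. Let $\mu_0$ be a probability measure with smooth nonnegative density, compactly supported in the union of the balls $B(\bar x(\tau),3\eps)$, $\tau\in V$. We choose it positive on $B(\bar x(\tau),2\eps)$ for $\tau$ in a smaller ball $V'$. For $\mu_0$-almost every $x$ there is a unique point $T_0x\in Z$ closest to $x$ for $\dL$, and it is one of the two points $y_\pm$ in the plaque of $x$. The bisector of these points is a hypersurface of the plaque depending smoothly on $\tau$. So the masses sent to $y_\pm(\tau)$ are smooth in $\tau$.

Spread these masses smoothly along the plaques, within distance $1/j$ of $y_\pm$, to obtain a smooth measure $\nu_j^0$. It has the same transverse marginal as $\mu_0$. Hence
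\[
\mu_j:=(1-\tfrac1j)\mu_0+\tfrac1jm,\qquad\nu_j:=(1-\tfrac1j)\nu_j^0+\tfrac1jm
\]
are cohomologous smooth densities, and
\begin{equation}\label{eq:cost-bound}
W_{2,\F}^2(\mu_j,\nu_j)\le\int\dL(x,Z)^2\,d\mu_0+o(1).
\end{equation}
Suppose that, for every $j$, an optimal plan is induced by $T_j=T_{w_j}$ with $w_j$ continuous.

\emph{Step 2: passage to one plaque.} We have $\dL(T_jx,Z)\le1/j$ outside a set of $\mu_0$-measure at most $1/(j-1)$. Together with \eqref{eq:cost-bound}, this gives $\dL(x,T_jx)\to\dL(x,Z)$ in $\mu_0$-measure. Along a subsequence, therefore, $\dL(T_jx,T_0x)\to0$ for $\mu_0$-almost every $x$.

Moreover, for almost every $\tau$ and almost every pair $x_1,x_2$ in its plaque,
\begin{equation}\label{eq:monotone}
\dL(x_1,T_jx_1)^2+\dL(x_2,T_jx_2)^2\le\dL(x_1,T_jx_2)^2+\dL(x_2,T_jx_1)^2 .
\end{equation}
Otherwise, a small multiple of Lebesgue measure on a relatively compact set of violating triples $(x_1,x_2,\tau)$ would have both marginals below $\mu_j/2$. Exchanging the targets on this mass would lower the cost. Fix $\tau\in V'$ for which the convergence and \eqref{eq:monotone} hold almost everywhere in $B(\bar x,2\eps)$, for all $j$. Since $T_j$ is continuous on the leaf, \eqref{eq:monotone} holds for all pairs in this ball.

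\emph{Step 3: the contradiction.} There are points arbitrarily close to $\bar x$ at which $T_j$ converges to $y_+$, and others at which it converges to $y_-$. Joining them by short paths and using a diagonal argument, we find along a subsequence points $x_j\to\bar x$ with $\dL(T_jx_j,y_+)=\eps$. We may assume that $T_jx_j\to y$ in the plaque. Passing to the limit in \eqref{eq:monotone} gives
\begin{equation}\label{eq:support}
\dL(x,y)^2-\dL(\bar x,y)^2\ge\min_\pm\dL(x,y_\pm)^2-\eps^2
\end{equation}
for almost every $x\in B(\bar x,2\eps)$, and hence for all of them. Write $y=\exp_{\bar x}p$. Expanding \eqref{eq:support} to first order at $\bar x$ yields $\langle p,\xi\rangle\le\eps|\langle e_1,\xi\rangle|$ for every $\xi$. So $y$ lies on the geodesic from $y_-$ to $y_+$, and $\dL(y,y_+)=\eps$ forces $y=\bar x$. Now \eqref{eq:support} with $x=x'$ contradicts \eqref{eq:hinge}.
\end{proof}

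\begin{proposition}\label{prop:splitting}
If the leaves of a Riemannian foliation of a closed manifold are aspherical and have nonnegative sectional curvature, then they are flat.
\end{proposition}

\begin{proof}
Pass to $\widehat X$, which does not change the universal covers of the leaves, and fix a leaf closure. Among its leaves choose one whose universal cover $\R^j\times Z$ has the largest Euclidean factor. Suppose that $Z$ is not compact, and let $p_i$ tend to infinity along a ray of $Z$. A subsequence of the projections of the $p_i$ converges to a point $x$ of the leaf closure. The maps $\sigma_t$ show that the universal cover of the leaf of $x$ is the pointed limit of $(\R^j\times Z,p_i)$. This limit is the product of $\R^j$ with a space containing a line. By the splitting theorem \cite{CG71}, it has a factor $\R^{j+1}$, a contradiction.

So $Z$ is a closed contractible manifold, that is, a point. The chosen leaf is flat and dense in the leaf closure, and hence all leaves of the closure are flat.
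\end{proof}

For the converse implication, we need to remove the linear holonomy of the flat leaves.

\begin{proposition}\label{prop:frame}
Let $\F$ be a Riemannian foliation with flat leaves. After finitely many compact extensions, $\F$ is homogeneous and $T\F$ has a smooth orthonormal frame that is parallel along the leaves.
\end{proposition}

\begin{proof}
Pass to $\widehat X$, and let $P\to\widehat X$ be the bundle of orthonormal frames of the leaves. Parallel transport defines a foliation of $P$ whose leaves cover those of $\widehat\F$ and carry a tautological parallel frame. It suffices to show that this foliation is Riemannian, and then to apply Theorem \ref{thm:molino} to a component of $P$.

Invariant transverse metrics can be glued by a partition of unity on $W$, and pushed down under finite coverings. So we work over a small ball $U\subset W$, where $\widehat X=M\times U$. It is enough to find a finite covering $M'$ of $M$ such that the leaves have a smooth parallel frame on $M'\times U$. Indeed, $P$ then pulls back to $M'\times U\times O(k)$ with a product foliation.

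\emph{Step 1: the group $\Pi=\pi_1(M)$ is virtually nilpotent.} Fix the leaf metric given by one point of $U$. The foliation of $M$ is a Lie foliation with dense leaves. By Fedida's theorem \cite[Chapter 4]{Mol88}, there are a simply connected Lie group $G$, a homomorphism $\hol:\Pi\to G$ with dense image, and an equivariant fibration $\mathcal D:\widetilde M\to G$ whose fibers are the lifted leaves. Carri\`ere \cite{Car88} proved that $G$ is nilpotent when the leaves have polynomial growth, as they do here. So $G$ is contractible, the fibers are Euclidean spaces, $M$ is aspherical, and $\ker\hol$ is the fundamental group of a leaf.

By Bieberbach's theorem, $\ker\hol$ has a characteristic subgroup $\Lambda\cong\Z^j$ of finite index. On the fiber over $b\in G$, the group $\Lambda$ acts on some affine subspace as a lattice of translations. The squared stable translation length is thus a positive definite quadratic form $q_b$ on $\Lambda$. It is continuous in $b$, because the lifts of the maps $\sigma_t$ of $M$ commute with $\Pi$ and are almost isometric on the fibers.

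The map $b\mapsto q_b$ is equivariant for the action of $\Pi$ on $\Lambda$ by conjugation. So it sends the dense set $\hol(\Pi)$ into one orbit of $GL(\Lambda)$, which is closed and discrete. Hence $q_b$ is constant, and $\Pi$ acts on $\Lambda$ through a finite group. The elements that centralize $\Lambda$ and act trivially on the finite group $\ker\hol/\Lambda$ form a nilpotent subgroup $\Pi'$ of finite index. It is torsion-free because $M$ is aspherical. Let $M'$ be the corresponding covering.

\emph{Step 2: closed forms.} We use the classifying space of the foliation, in the spirit of \cite{Hae84}. By Malcev's theorems \cite[Chapter II]{Rag72}, $\Pi'$ is a cocompact lattice in a simply connected nilpotent group $G'$, and $\hol$ extends to a homomorphism $G'\to G$. This is onto, since its image is closed and dense. Its kernel $H$ is connected and contractible. The closed aspherical manifolds $M'$ and $\Pi'\backslash G'$ have the same dimension, so $\dim H=k$. Since $H$ is contractible, $\mathcal D$ lifts to a smooth $\Pi'$-equivariant map $c:\widetilde M\to G'$. This map is a quasi-isometry, for a left-invariant metric on $G'$.

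Its restriction $c_0:\mathcal D^{-1}(e)\to H$ is a quasi-isometry for the intrinsic metrics. Indeed, it is Lipschitz. By cocompactness, points of one fiber at bounded distance in $\widetilde M$ are at bounded distance in the fiber, so $c_0$ is uniformly proper. A point of $H$ is at bounded distance from some $c(p)$, and lifting a path from $\mathcal D(p)$ to $e$ moves $p$ into $\mathcal D^{-1}(e)$ by a bounded amount. So $c_0$ has coarsely dense image. These three properties suffice for a map between geodesic spaces.

Thus $H$ has volume growth of degree $k=\dim H$. The degree of growth of a nonabelian simply connected nilpotent group exceeds its dimension \cite{Gui73}, so $H\cong\R^k$. The left-invariant Maurer-Cartan form, restricted to the cosets of $H$, is therefore closed. Its pull-back by $c$ descends to closed leafwise one-forms $\beta_1,\dots,\beta_k$ on $M'$. On the universal cover of one leaf, their primitives are the components of the quasi-isometry $c_0$.

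\emph{Step 3: parallel forms.} For the leaf metric given by any point of $U$, put $\beta_i':=\beta_i-Q\beta_i$. By Lemma \ref{lem:linear}, these forms are smooth. They also depend smoothly on the point of $U$. Indeed, as a space of one-forms, $\G$ does not depend on the metric, and the equation for $Q\beta_i$ is given by a smooth family of isomorphisms of $\G\cap H^s$, for every $s$.

The forms $\beta_i'$ are closed and coclosed on flat leaves. Integrating Bochner's formula over $M'$ shows that they are parallel. On the universal cover of the leaf above, their primitives define an affine map that differs from $c_0$ by a sublinear term. This affine map is therefore invertible. The Gram determinant of the $\beta_i'$ is a nonzero constant on a dense leaf, and hence on $M'$. The Gram-Schmidt process gives the required frame.
\end{proof}

\section{Regularity along the leaves}\label{sec:along}

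Until Theorem \ref{thm:flat}, we assume that $\F$ is homogeneous and has a parallel orthonormal frame. The fields of the frame commute and define an action of $\R^k$, written $(x,y)\mapsto x+y$. The map $y\mapsto x+y$ is the Riemannian universal covering of the leaf of $x$. Once $x$ is fixed, we use this covering to regard functions on $X$ as functions on $\R^k$, and tangent fields as $\R^k$-valued functions. All constants are independent of $x$. We write $B_R$ for the ball of radius $R$ about $0$, and $\|v\|_R$ for the square root of the mean of $|v|^2$ on $B_R$.

A \emph{return} of $x$ is a pair $(t,z)\in\R^N\times\R^k$ with $|t|\le t_0$ and $\sigma_t(x)=x+z$, where $t_0$ is a small fixed number. It determines a diffeomorphism $S$ of $\R^k$ by
\[
\sigma_t(x+y)=x+S(y),\qquad S(0)=z .
\]
The matrix $DS$ is that of $D\sigma_t$ in the frame. So all derivatives of $S$ are bounded, and
\begin{equation}\label{eq:S}
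|DS-I|\le C|t|\le\tfrac12,\qquad|S(y)-y-z|\le C|t||y|,\qquad F\circ S-F=O(|t|)
\end{equation}
for every fixed smooth function $F$ on $X$. If $|S(y)-y-\zeta|\le\eps$ on a ball $B$, and $B'$ is the $\eps$-neighborhood of $B+\zeta$, then for $p=1,2$
\begin{equation}\label{eq:translate}
\|v\circ S-v(\cdot+\zeta)\|_{L^p(B)}\le C\eps\|\nabla v\|_{L^p(B')} .
\end{equation}
To see this, integrate along the segments from $y+\zeta$ to $S(y)$. The interpolating maps are diffeomorphisms with Jacobian at least $2^{-k}$.

A radius is \emph{dyadic} if it belongs to $\{1,2,4,\dots\}$. A nonnegative function $\delta$ on the dyadic radii is \emph{thin} if $\sum_R\delta(R)^\theta<+\infty$ for every $\theta>0$. Sums, positive powers and shifts of thin functions are thin. So is $R\mapsto\sum_{R'\ge R}(R/R')^\gamma\delta(R')$, for any $\gamma>0$.

The next lemma replaces a Diophantine condition. It asserts no rate of decay.

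\begin{lemma}[Recurrence]\label{lem:recurrence}
There is a thin function $\eta$ with the following property. For every sufficiently large dyadic $R$, every $x\in X$ and every $|\zeta|\le R$, there is a return $(t,z)$ of $x$ with
\[
|t|\le\eta(R),\qquad|z-\zeta|\le\eta(R)R .
\]
\end{lemma}

\begin{proof}
Let $d$ be the distance of $X$, and set
\[
\rho(x,R):=\sup_{|\zeta|\le R}\ \inf_{z\in\R^k}\Bigl(d(x+z,x)+\frac{|z-\zeta|}R\Bigr)\le1 .
\]
Two nearby points of $X$ are related by some $\sigma_t$ with $|t|$ at most a constant times their distance. So it suffices to show that $\sup_x\rho(x,\cdot)$ is thin.

By compactness and connectedness, there is a dyadic $L$ such that any point can be sent to any other by an automorphism of $\F$ whose differential and inverse differential are bounded by $L$. Its lift to the universal covers of the leaves is $L$-bi-Lipschitz. It follows that $\rho(x',R)\le L^2\rho(x,LR)$ for all $x,x'$. We may therefore fix $x$.

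For small $\delta>0$, let $n(r)$ be the largest cardinality of a $\delta$-separated subset of $x+B_r\subset X$. This is nondecreasing in $r$, and $1\le n(r)\le C\delta^{-\dim X}$. For every $x'$, the set $x'+B_{Lr}$ contains a $\delta/L$-separated subset with $n(r)$ elements. Hence it contains a $\delta$-separated subset with at least $n(r)/M$ elements, for an integer $M$ depending only on $X$ and $L$. We claim that
\begin{equation}\label{eq:doubling}
n(2R)<2\,n(\delta R)\quad\Longrightarrow\quad\rho(x,R)\le C\delta .
\end{equation}

Put $K:=2M$ and let $|\zeta|\le R$. The sets $x+i\zeta/K!+B_{L\delta R}$, $1\le i\le K$, lie in $x+B_{2R}$. If their mutual distances were at least $\delta$, we would have $n(2R)\ge2n(\delta R)$. So there are $i<i'$ and points $p,p'$, within $L\delta R$ of $i\zeta/K!$ and $i'\zeta/K!$ respectively, with $d(x+p,x+p')<\delta$.

Choose $t=O(\delta)$ with $\sigma_t(x+p)=x+p'$. Then $\sigma_t$ preserves the leaf of $x$, and it has a lift $S$ with $S(p)=p'$ and $DS=I+O(\delta)$. With the integer $q:=K!/(i'-i)$, this gives
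\[
S(y)=y+\zeta/q+O\bigl(\delta(R+|y|)\bigr).
\]
Thus $z:=S^q(0)$ satisfies $z=\zeta+O(\delta R)$, and $x+z=\sigma_t^q(x)$ is within $O(\delta)$ of $x$. This proves \eqref{eq:doubling}.

Now take $\delta=2^{-i}$. By telescoping,
\[
\sum_{j\ge0}\log_2\frac{n(2^{j+1})}{n(2^{j-i})}\le(i+1)\log_2\bigl(C\,2^{i\dim X}\bigr)\le Ci^2 .
\]
By \eqref{eq:doubling}, there are at most $Ci^2$ dyadic radii with $\rho(x,R)>C2^{-i}$. Hence $\rho(x,\cdot)$ is thin.
\end{proof}

As a first consequence, a smooth function is weakly close to a constant on each large ball. The constant may change from one ball to another.

\begin{lemma}\label{lem:weak}
Let $f\in C^1(X)$, let $R$ be a large dyadic radius, and let $c$ be the mean of $f$ on $B_R$. For every Lipschitz function $\xi$ vanishing outside $B_R$,
\[
\Bigl|\int(f-c)\,\xi\,dy\Bigr|\le C\|f\|_{C^1}\,\eta(R)R\int|\nabla\xi|\,dy .
\]
\end{lemma}

\begin{proof}
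Assume $\|f\|_{C^1}\le1$ and write $\eta=\eta(R)$. Given $|\zeta|\le R$, take the return from Lemma \ref{lem:recurrence}. Then
\[
\int\xi(y)f(y+\zeta)\,dy=\int\xi(S(y)-\zeta)\,S^*f(y)\,dy=\int\xi f\,dy+O\Bigl(\eta R\int|\nabla\xi|\Bigr),
\]
by \eqref{eq:S}, \eqref{eq:translate} and Poincar\'e's inequality. Letting $\xi$ approximate the indicator of $B_R$ shows that the mean of $f$ on $B_R+y$ is $c+O(\eta)$ for $|y|\le R$. Averaging the displayed identity over $\zeta\in B_R$ now gives the result.
\end{proof}

We use two classical facts on the Monge-Amp\`ere equation. First, for $\kappa>0$ and smooth boundary values, the equation $\det D^2\psi=\kappa$ has a convex solution in $C^\infty(\overline B_1)$ \cite{CNS84}.

The second is the interior estimate. Call a quadratic polynomial $P$ \emph{round} if $\frac12I\le D^2P\le2I$. Let $\psi$ be smooth and convex on $B_{1/2}$, with $|\psi-P|\le1/200$ for a round $P$. Assume that $\det D^2\psi=H(y,\nabla\psi)$, where $\log H$ and its derivatives are bounded. Then
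\begin{equation}\label{eq:interior}
|D^j\psi|\le C_j\quad\text{on }B_{1/10},\qquad j\ge2,
\end{equation}
with constants depending only on $k$ and on the bounds for $\log H$. Indeed, after subtracting the affine part of $P$, the section $\{\psi<1/32\}$ contains $B_{1/8}$ and is compactly contained in $B_{1/2}$. So Caffarelli's interior $C^{1,\alpha}$ and $C^{2,\alpha}$ estimates apply \cite{Caf90, Caf91, Fig17}, followed by Schauder's.

In the rest of this section, $w\in\G$ is a smooth field with $I+\nabla w>0$ and $T_w^*g=f$. On the universal cover of a leaf, write $w=\nabla u$ and $\varphi:=\frac12|y|^2+u$. Then $\varphi$ is convex and
\[
g(\nabla\varphi)\det D^2\varphi=f .
\]
Constants may depend on bounds for $\log f$, $\log g$ and their derivatives, but not on $w$.

\begin{lemma}\label{lem:onestep}
There are $\vartheta\in\{\frac12,\frac14,\dots\}$ and a thin function $\tau$ with the following property. Let $R$ be a sufficiently large dyadic radius. Suppose that $|\varphi-P|\le\eps R^2$ on $B_{2R}$, with $P$ round and $\eps\le1/400$. Then there is a quadratic polynomial $P'$ with
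\[
|\varphi-P'|\le\bigl(\tfrac12\eps+C\tau(R)\bigr)(\vartheta R)^2\ \text{ on }B_{2\vartheta R},\qquad|D^2P'-D^2P|\le C(\eps+\tau(R)).
\]
\end{lemma}

\begin{proof}
Subtract the affine part of $P$ and rescale to $R=1$. This replaces $f(y)$ by $f(Ry)$, and $g(p)$ by $g(\nabla P(0)+Rp)$. Now $-1\le\varphi\le5$ on $B_2$, so $|\nabla\varphi|\le6$ on $B_1$. Put $\delta:=(\eta(R)+\eta(8R))^{1/2}$. By Lemma \ref{lem:weak}, there are constants $c_f,c_g$, in the ranges of $f$ and $g$, such that
\begin{equation}\label{eq:weak-fg}
\Bigl|\int(f-c_f)\xi\Bigr|\le C\delta^2\int|\nabla\xi|,\qquad\Bigl|\int(g-c_g)\omega\Bigr|\le C\delta^2\int|\nabla\omega|
\end{equation}
for Lipschitz $\xi$ and $\omega$ vanishing outside $B_1$ and $B_8$ respectively.

Let $\kappa:=c_f/c_g$. Let $\psi$ and $\psi_\pm$ be the convex solutions on $B_1$ of $\det D^2\psi=\kappa$ and $\det D^2\psi_\pm=\kappa\pm\delta$ that agree with $\varphi$ on $\partial B_1$. Comparison with multiples of $|y|^2-1$ shows that they are bounded and that $|\psi_\pm-\psi|\le C\delta$. Being convex and bounded, they are also bounded in $W^{1,1}(B_1)$.

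\emph{Step 1: comparison.} Let $\varphi_1,\varphi_2$ be smooth and strictly convex on $\overline B_1$, and equal on $\partial B_1$. Define
\[
\varphi_i^*(p):=\max_{y\in\overline B_1}\bigl(p\cdot y-\varphi_i(y)\bigr),\qquad\xi:=(\varphi_2-\varphi_1)_+,\qquad\omega:=(\varphi_1^*-\varphi_2^*)_+ .
\]
The function $\omega$ is $2$-Lipschitz. It vanishes outside $\nabla\varphi_1(B_1)$, since there the maximum defining $\varphi_1^*$ is attained on the boundary. The definition also gives
\[
\omega\circ\nabla\varphi_1\le\xi\le\omega\circ\nabla\varphi_2\quad\text{on }B_1 .
\]

Take first $(\varphi_1,\varphi_2)=(\varphi,\psi_+)$. Changing variables and using \eqref{eq:weak-fg}, we get
\[
c_g(\kappa+\delta)\int\xi\le c_g\int\omega\le\int\omega g+C\delta^2\le\int\xi f+C\delta^2\le c_f\int\xi+C\delta^2 .
\]
Hence $\int(\psi_+-\varphi)_+\le C\delta$. Next take $(\varphi_1,\varphi_2)=(\psi_-,\varphi)$, and a cutoff $0\le\chi\le1$ equal to $1$ on $B_6$ and supported in $B_8$. Then
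\[
c_f\int\xi\le\int\xi f+C\delta^2\le\int\chi\omega g+C\delta^2\le c_g\int\omega+C\delta^2\le c_g(\kappa-\delta)\int\xi+C\delta^2 .
\]
Hence $\int(\varphi-\psi_-)_+\le C\delta$. Altogether $\|\varphi-\psi\|_{L^1(B_1)}\le C\delta$. Both functions are uniformly Lipschitz on $B_{3/4}$, so
\[
|\varphi-\psi|\le C\tau\quad\text{on }B_{1/2},\qquad\tau:=\delta^{1/(k+1)} .
\]

\emph{Step 2: Taylor expansion.} For large $R$, estimate \eqref{eq:interior} applies to $\psi$. On $B_{1/10}$, the difference $\psi-P$ then solves a uniformly elliptic linear equation with smooth bounded coefficients, whose right-hand side is the constant $\kappa-\det D^2P$. Integrating against a cutoff bounds this constant by $C(\eps+\tau)$. Schauder's estimate gives $\|\psi-P\|_{C^3(B_{1/20})}\le C(\eps+\tau)$.

Let $P'$ be the second order Taylor polynomial of $\psi$ at $0$. On $B_{2\vartheta}$ we have $|\varphi-P'|\le C\tau+C\vartheta^3(\eps+\tau)$. Choose $\vartheta$ so small that $C\vartheta\le1/2$.
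\end{proof}

\begin{proposition}\label{prop:leafwise}
There are constants independent of $w$ such that
\[
I+\nabla w\ge cI>0,\qquad|\nabla^jw|\le C_j\quad(j\ge1).
\]
\end{proposition}

\begin{proof}
Let $R_i:=\vartheta^{-i}R_*$, with $R_*$ a large dyadic radius. For $P=\frac12|y|^2+u(0)$ we have $|\varphi-P|\le2\|w\|_\infty R_l$ on $B_{2R_l}$. So the hypothesis of Lemma \ref{lem:onestep} holds at the radius $R_l$ with $\eps_l:=2\|w\|_\infty/R_l$, which tends to $0$ as $l\to\infty$.

Apply the lemma successively at $R_l,R_{l-1},\dots,R_1$. The resulting errors satisfy $\eps_{i-1}=\frac12\eps_i+C\tau(R_i)$. Their sum, and the total change in the Hessians of the polynomials, are at most $C\eps_l+C\sum_{R\ge R_*}\tau(R)$. Fix $R_*$, independently of $w$, so that the last sum is small, and then take $l$ large. All the polynomials stay round and all the errors stay below $1/400$, so the iteration is justified.

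At the radius $R_*$ we apply \eqref{eq:interior} to the rescaled $\varphi$, with $H(y,p)=f(y)/g(p)$. This bounds $D^j\varphi(0)$ for $j\ge2$. The base point is arbitrary, and the lower bound follows from the equation.
\end{proof}

\section{Regularity across the leaves}\label{sec:across}

Proposition \ref{prop:leafwise} makes the equation uniformly elliptic, but it does not bound $w$ itself. That bound and the transverse bounds will come from a single lemma. We call a measurable matrix field $a$ \emph{$\Lambda$-elliptic} if $|a|\le\Lambda$ and $\langle a\xi,\xi\rangle\ge|\xi|^2/\Lambda$. Symmetry is not required. Given a return with lift $S$, we write $v_S:=v\circ S-v$.

\begin{lemma}\label{lem:lipschitz}
Let $\Lambda\ge1$, $0<\theta\le1$, and let $\delta$ be thin. Fix $x\in X$, and let $v\in C^\infty(\R^k)$ satisfy $v(y)=o(|y|)$ and the following conditions.
\begin{enumerate}[leftmargin=*]
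\item[(a)] We have $\dv(a\nabla v)=\dv F$, with $a$ $\Lambda$-elliptic and $|F|\le\Lambda$.
\item[(b)] For every dyadic $R$ and every return $(t,z)$ of $x$ with $|t|\le1/\Lambda$ and $|z|\le R$, we have $\dv(a'\nabla v_S)=\dv F'$, with $a'$ $\Lambda$-elliptic and
\[
\|F'\|_{2R}\le\bigl(\Lambda|t|^\theta+\delta(R)\bigr)\bigl(1+\|\nabla v\|_{8R}\bigr).
\]
\end{enumerate}
Then there are a constant $C$ and a thin function $\delta'$, independent of $x$ and $v$, such that, for all $R$ and all returns as in \emph{(b)},
\[
\|\nabla v\|_R\le C,\qquad\|\nabla v_S\|_R\le C|t|^\theta+\delta'(R).
\]
\end{lemma}

\begin{proof}
Let $\ell_R$ be the best affine approximation of $v$ in $L^2(B_R)$, and put
\[
e(R):=R^{-1}\|v-\ell_R\|_R,\qquad b(R):=\nabla\ell_R,\qquad\Gamma(R):=1+|b(R)|+e(R).
\]
By (a) and Caccioppoli's inequality, $1+\|\nabla v\|_{8R}\le C\Gamma(16R)$.

\emph{Step 1: differences are almost solutions.} Fix a large dyadic $R$, and set
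\[
e:=e(16R),\qquad\eps:=\bigl(\eta(R)^\theta+\delta(R)\bigr)\Gamma(16R),\qquad\bar v:=v-\ell_{16R}.
\]
Rescale by $v\mapsto v(R\,\cdot)/R$, so that $R=1$, and write $\Delta_\zeta\bar v:=\bar v(\cdot+\zeta)-\bar v$. For $|\zeta|\le1/2$, take the return given by Lemma \ref{lem:recurrence}. By \eqref{eq:translate}, $\|v_S-\Delta_\zeta v\|_2\le C\eps$. By (b) and the energy estimate, $v_S$ is within $C\eps$, in the norm $\|\cdot\|_2$, of the $a'$-harmonic function with the same boundary values on $B_2$. Subtracting a constant, we obtain an $a'$-harmonic function $H_\zeta$ with
\begin{equation}\label{eq:harmonic}
\|\Delta_\zeta\bar v-H_\zeta\|_2\le C\eps .
\end{equation}
By the De Giorgi-Nash theorem \cite[Chapter 8]{GT01}, there is $\gamma\in(0,1)$, depending only on $k$ and $\Lambda$, such that $[H_\zeta]_{C^\gamma(B_{r/2})}\le C_r\|H_\zeta\|_r$ for $r\le2$. We may assume that $1/\gamma$ is not an integer.

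\emph{Step 2: bootstrap.} Suppose that, for some $\beta\ge0$ and $0<r\le1/2$,
\begin{equation}\label{eq:bootstrap}
\|\Delta_\zeta\bar v\|_r\le C(|\zeta|^\beta e+\eps)\qquad(|\zeta|\le r).
\end{equation}
This is true for $\beta=0$ and $r=1/2$. Then $[H_\zeta]_{C^\gamma(B_{r/2})}\le C(|\zeta|^\beta e+\eps)$, and \eqref{eq:harmonic} gives
\[
\|\Delta_\zeta^2\bar v\|_{r/4}\le C(|\zeta|^{\beta+\gamma}e+\eps)\qquad(|\zeta|\le r/4).
\]
For $\zeta\ne0$, choose $l$ with $r/8<2^l|\zeta|\le r/4$, and use the identity
\[
\Delta_\zeta=2^{-l}\Delta_{2^l\zeta}-\sum_{i=0}^{l-1}2^{-i-1}\Delta_{2^i\zeta}^2 .
\]
If $\beta+\gamma<1$, this yields \eqref{eq:bootstrap} with $\beta+\gamma$ and $r/4$ in place of $\beta$ and $r$. After finitely many steps, \eqref{eq:bootstrap} holds with $\beta+\gamma>1$.

\emph{Step 3: decay of the excess.} Let $\rho\le r/2$. For $|\zeta|\le\rho$, the H\"older bound for $H_\zeta$ and \eqref{eq:harmonic} show that $\Delta_\zeta v$ is within
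\[
\eps':=C\rho^{\beta+\gamma}e+C_\rho\eps
\]
of a constant, in the norm $\|\cdot\|_\rho$. Let $\chi_\rho$ be a standard mollifier supported in $B_\rho$, and let $v_\rho:=\int\chi_\rho(\zeta)v(\cdot+\zeta)\,d\zeta$. Then
\[
v_\rho-v=\int\chi_\rho(\zeta)\Delta_\zeta v\,d\zeta,\qquad\nabla v_\rho=-\int\nabla\chi_\rho(\zeta)\Delta_\zeta v\,d\zeta .
\]
The first function is within $\eps'$ of a constant, and the second is within $C\eps'/\rho$ of a constant vector. By Poincar\'e's inequality, $v$ is within $C\eps'$ of an affine function in the norm $\|\cdot\|_\rho$. Fix a negative power $\rho$ of $2$ with $C\rho^{\beta+\gamma-1}\le1/2$. In the original scale, we have proved that
\begin{equation}\label{eq:decay}
e(\rho R)\le\tfrac12e(16R)+C\bigl(\eta(R)^\theta+\delta(R)\bigr)\Gamma(16R).
\end{equation}

\emph{Step 4: iteration.} Let $R_i:=(16/\rho)^iR_*$, with $R_*$ a fixed large dyadic radius. Write $e_i=e(R_i)$, $b_i=b(R_i)$ and $\delta_i=\eta(R_i/\rho)^\theta+\delta(R_i/\rho)$. There is $C_1\ge1$ with $|b_i-b_{i+1}|\le C_1e_{i+1}$. By \eqref{eq:decay}, the numbers $\Gamma_i:=1+|b_i|+2C_1e_i$ satisfy
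\[
\Gamma_i\le(1+C\delta_i)\Gamma_{i+1}.
\]
Since $v$ is sublinear, $\Gamma_i\to1$ and $e_i\to0$. Hence $\Gamma_i\le C$ for all $i$, and then $e_i\le C\sum_{l\ge i}2^{i-l}\delta_l$. Comparing any dyadic radius with the next $R_i$, we find that $\Gamma(R)\le C$ and that $e(R)$ is bounded by a fixed thin function. The bound for $\|\nabla v\|_R$ follows.

Finally, for a return as in (b), estimate \eqref{eq:translate} with $\zeta=z$ gives
\[
\|v_S-b(16R)\cdot z\|_{2R}\le CR\bigl(|t|+e(16R)\bigr).
\]
Caccioppoli's inequality for $v_S$ gives $\|\nabla v_S\|_R\le C(|t|^\theta+\delta(R)+e(16R))$.
\end{proof}

We now fix cohomologous smooth densities, with $f-g=\dv h$. We consider the family of all smooth fields $w\in\G$ such that, for some $s\in[0,1]$,
\begin{equation}\label{eq:path}
\dv\bigl(\A(w)-sh\bigr)=0,\qquad I+\nabla w>0 .
\end{equation}
The densities $T_w^*g=(1-s)g+sf$ are uniformly smooth and positive, so Proposition \ref{prop:leafwise} applies uniformly to this family.

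A smooth function $F$ on $X$, depending on $(s,w)$, is \emph{controlled} if the following holds uniformly over the family. The function and all its leafwise derivatives are bounded, and there are $C,\theta>0$ and a thin $\delta$ such that
\[
\|F\circ S-F\|_R\le C|t|^\theta+\delta(R)
\]
for every $x$, every dyadic $R$ and every return of $x$ with $|z|\le R$. For fields and matrices, this refers to the components in the frame. Given the bounds on $F$, only small $t$ need to be considered.

A smooth function of $s$, $x$ and finitely many controlled functions is controlled. Leafwise derivatives of a controlled function are also controlled. Indeed, $F_S=F\circ S-F$ has bounded first and second derivatives, so an integration by parts gives $\|\nabla F_S\|_R^2\le C\|F_S\|_{2R}$. Moreover, $\nabla F_S=(\nabla F)\circ S-\nabla F+O(|t|)$.

\begin{lemma}\label{lem:w-controlled}
The field $w$ is controlled.
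\end{lemma}

\begin{proof}
To simplify the notation, write $h$ for $sh$ and $f$ for $g+s\dv h$. For maps $\Psi_0,\Psi_1$ of $\R^k$, formula \eqref{eq:cartan} along the linear homotopy $\Psi_r$ gives
\[
\Psi_1^*g-\Psi_0^*g=\dv\bigl(a[g;\Psi_0,\Psi_1](\Psi_1-\Psi_0)\bigr),\qquad a[g;\Psi_0,\Psi_1]:=\int_0^1g(\Psi_r)\adj(D\Psi_r)\,dr .
\]
Let $w=\nabla u$ and $T=\mathrm{id}+w$. The function $u$ is sublinear by Lemma \ref{lem:linear}, and $\dv(a[g;\mathrm{id},T]\nabla u)=\dv h$. By Proposition \ref{prop:leafwise}, this is condition (a) of Lemma \ref{lem:lipschitz}.

To check (b), let $S$ be the lift of a return, and put $T':=S^{-1}\circ T\circ S=\mathrm{id}+w'$. From \eqref{eq:S} and the identity $S(y+w'(y))=S(y)+w(S(y))$, we get
\[
DT'=DT\circ S+O(|t|),\qquad w'=w\circ S+O\bigl(|t|\,|w\circ S|\bigr).
\]
Consequently $a':=a[g;T,T']$ is uniformly elliptic for small $t$, and
\begin{equation}\label{eq:w-difference}
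w'-w=\nabla u_S+O\bigl(|t|\,|w\circ S|\bigr).
\end{equation}
Let $g_1:=g-S^*g$, which is $O(|t|)$. Since $T'^*S^*g=S^*T^*g=S^*f$, we have
\begin{align*}
\dv\bigl(a'(w'-w)\bigr)&=T'^*g-f=(T'^*g_1-g_1)+S^*(f-g)-(f-g)\\
&=\dv\bigl(a[g_1;\mathrm{id},T']\,w'+\adj(DS)\,h\circ S-h\bigr).
\end{align*}
By \eqref{eq:S} and \eqref{eq:w-difference}, it follows that $\dv(a'\nabla u_S)=\dv F'$ with $|F'|\le C|t|(1+|w\circ S|)$. If $|z|\le R$, then $S(B_{2R})\subset B_{4R}$, so (b) holds with $\theta=1$ and $\delta=0$.

Lemma \ref{lem:lipschitz} gives $\|w\|_1\le C$ at every base point. Since $\nabla w$ is bounded, so is $w$. Then $w\circ S-w=\nabla u_S+O(|t|)$, and the second conclusion of the lemma shows that $w$ is controlled.
\end{proof}

In particular, the uniformly elliptic matrix $a:=a_w=g(x+w)\adj(I+\nabla w)$ is controlled.

\begin{lemma}\label{lem:alpha-controlled}
If $\alpha\in\G$ is smooth and $\dv(a\alpha-F)=0$ with $F$ controlled, then $\alpha$ is controlled.
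\end{lemma}

\begin{proof}
Write $\alpha=\nabla v$ on the universal cover of a leaf. Then $v$ is sublinear, and condition (a) of Lemma \ref{lem:lipschitz} holds. For a return with $|z|\le R$, the function $v\circ S$ solves the same equation with
\[
\tilde a:=\adj(DS)\,(a\circ S)\,(DS)^{-\top},\qquad\tilde F:=\adj(DS)\,F\circ S .
\]
Therefore
\[
\dv(a\nabla v_S)=\dv\bigl((a-\tilde a)\nabla(v\circ S)+\tilde F-F\bigr).
\]
As $a$ and $F$ are controlled, $\|a-\tilde a\|_{2R}+\|\tilde F-F\|_{2R}\le C|t|^\theta+\delta(R)$ for some $\theta>0$ and some thin $\delta$.

By Meyers' estimate \cite{Mey63}, there is $p>2$ such that the normalized $L^p$ norm of $\nabla v$ on $B_{4R}$ is at most $C(1+\|\nabla v\|_{8R})$. Since $a-\tilde a$ is bounded, H\"older's inequality gives
\[
\|(a-\tilde a)\nabla(v\circ S)\|_{2R}\le C\|a-\tilde a\|_{2R}^{1-2/p}\bigl(1+\|\nabla v\|_{8R}\bigr).
\]
So (b) holds. Lemma \ref{lem:lipschitz} bounds $\|\alpha\|_1$, and interior Schauder estimates then bound $\alpha$ and its leafwise derivatives. Finally, $\alpha\circ S-\alpha=\nabla v_S+O(|t|)$, so $\alpha$ is controlled.
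\end{proof}

\begin{proposition}\label{prop:apriori}
The smooth solutions $w\in\G$ of \eqref{eq:path} form a bounded set in $C^\infty(X)$.
\end{proposition}

\begin{proof}
Let $\mathscr L_i^*$ and $\mathscr L_i^\sharp$ be the derivatives of $\sigma_t^*$ and $\sigma_t^\sharp$ with respect to $t_i$ at $t=0$. In the frame, each of them is $Y_i$ plus multiplication by a smooth matrix. The first preserves the smooth elements of $\G$, and the second preserves divergence-free fields. For a word $\mathbf i=(i_1,\dots,i_r)$, put $\alpha_{\mathbf i}:=\mathscr L_{i_1}^*\cdots\mathscr L_{i_r}^*w$.

Let $\mathcal C_r$ be the class of smooth functions of $s$, $x$ and finitely many leafwise derivatives, of order zero or higher, of the $\alpha_{\mathbf i}$ with $|\mathbf i|\le r$. The bracket of $Y_i$ with a tangent field is tangent, so $Y_i$ maps $\mathcal C_r$ into $\mathcal C_{r+1}$. We claim that, for $|\mathbf i|\ge1$,
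\begin{equation}\label{eq:differentiated}
\dv(a\alpha_{\mathbf i}-F_{\mathbf i})=0\quad\text{with }F_{\mathbf i}\in\mathcal C_{|\mathbf i|-1}.
\end{equation}
By the chain rule, $\mathscr L_i^\sharp(\A(w)-sh)$ is the sum of $\A'(w)\alpha_i$ and an element of $\mathcal C_0$. So \eqref{eq:linearized} gives the claim for $|\mathbf i|=1$. For the inductive step, $\mathscr L_i^\sharp(a\alpha_{\mathbf i}-F_{\mathbf i})$ is the sum of $a\mathscr L_i^*\alpha_{\mathbf i}$ and an element of $\mathcal C_{|\mathbf i|}$, because $Y_ia\in\mathcal C_1$.

By Lemma \ref{lem:w-controlled}, the elements of $\mathcal C_0$ are controlled. If those of $\mathcal C_{r-1}$ are controlled, then so are those of $\mathcal C_r$, by \eqref{eq:differentiated} and Lemma \ref{lem:alpha-controlled}. Hence every $\alpha_{\mathbf i}$ is uniformly bounded. As the $Y_i$ span $TX$, all derivatives of $w$ on $X$ are uniformly bounded.
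\end{proof}

We can now prove the implication (i)$\Rightarrow$(ii) of Theorem \ref{main:A}.

\begin{theorem}\label{thm:flat}
Let $\F$ be a Riemannian foliation of a closed manifold with flat leaves. Any two cohomologous smooth densities have a Brenier field. In particular, the problem between them is smoothly solvable.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:frame} and Remark \ref{rem:descent}, we may assume that $\F$ is homogeneous and has a parallel frame. Consider the set of $s\in[0,1]$ for which \eqref{eq:path} has a smooth solution $w\in\G$. It contains $0$. It is open by Proposition \ref{prop:open}, since $\nabla w$ is symmetric and $a_w$ is positive definite. It is closed by Proposition \ref{prop:apriori} and the lower bound in Proposition \ref{prop:leafwise}. So there is a solution $w$ for $s=1$.

By Lemma \ref{lem:linear}, $w$ is a uniform limit of gradients. On the universal cover of each leaf, $\varphi=\frac12|y|^2+u$ is uniformly convex, so $T=\nabla\varphi$ is a diffeomorphism. Moreover,
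\[
u(p')+\tfrac12|p'-Tp|^2=\varphi(p')-p'\cdot Tp+\tfrac12|Tp|^2
\]
has a strict minimum at $p'=p$. This is \eqref{eq:calibration}, and Proposition \ref{prop:brenier} concludes the proof.
\end{proof}

The theorem yields a smooth polar factorization, and smooth solutions of the foliated continuity equation of \cite[Definition 3.1]{LPR26} that realize the static cost.

\begin{corollary}\label{cor:polar}
Let $\F$ be a Riemannian foliation of a closed manifold with flat leaves. Let $\mu$ be a smooth density, and let $\Phi$ be a diffeomorphism preserving every leaf.
\begin{enumerate}[leftmargin=*]
\item[(i)] We have $\Phi=T_w\circ\Theta$, where $w$ is the Brenier field from $\mu$ to $\Phi_*\mu$, and $\Theta$ is a diffeomorphism preserving $\mu$ and every leaf.
\item[(ii)] The measures $\mu_s:=(T_{sw})_*\mu$, $0\le s\le1$, are smooth densities. They solve the foliated continuity equation with a smooth tangent velocity field, whose kinetic action equals $W_{2,\F}^2(\mu,\Phi_*\mu)$.
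\end{enumerate}
\end{corollary}

\begin{proof}
The field $w$ exists by Lemma \ref{lem:cohomologous} and Theorem \ref{thm:flat}. For (i), take $\Theta=T_w^{-1}\Phi$. For (ii), the functions $\frac12|y|^2+su$ are uniformly convex, so each $T_{sw}$ is a diffeomorphism of $X$. The velocity $(\partial_sT_{sw})\circ T_{sw}^{-1}$ is smooth and tangent. Its action is $\int|w|^2d\mu$, which is the optimal cost by Proposition \ref{prop:brenier}.
\end{proof}

We close with examples on both sides of Theorem \ref{main:A}.

\begin{example}
Let $G$ be a simply connected nilpotent Lie group, $\Pi$ a lattice, and $H$ a connected abelian normal subgroup. The orbits of $H$ form a Riemannian foliation of $\Pi\backslash G$, whose leaves are flat for every left-invariant metric. For instance, let $G$ be the Heisenberg group, and let $H$ be the preimage of an irrational line in its abelianization. The leaves are dense cylinders, and the action of $H$ is not equicontinuous. Theorem \ref{thm:flat} applies for every slope, Diophantine or not.

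It also applies to bundles with flat compact fibers, and to orbits of locally free isometric actions of $\R^k$. The latter include the weighted flows on $\mathbb S^3$ of \cite[Example 2.17]{LPR26}, now with arbitrary positive real weights.
\end{example}

\begin{example}
Let $\F$ be the linear foliation of a flat torus $\mathbb T^n$ in the direction of a subspace $V$, and let $P_V$ be the orthogonal projection onto $V$. By Fourier series and Theorem \ref{thm:flat}, the problem between $fm$ and $gm$ is smoothly solvable if and only if, for every $r$,
\[
|\hat f(l)-\hat g(l)|\le C_r\,|P_Vl|\,|l|^{-r}\qquad(l\in\Z^n\setminus\{0\}).
\]
This holds for all smooth densities when $|P_Vl|\ge c|l|^{-r_0}$ for some $c,r_0>0$.

The unstable subspace of a hyperbolic automorphism $A$ of $\mathbb T^n$ has this property. Indeed, $|P_Vl|$ is comparable to the unstable component of $l$ for $A^\top$. After $O(1+\log|l|)$ iterations, the stable component is below $1/2$, so the unstable one exceeds $1/2$. Thus, along the unstable foliations mentioned in \cite[Remark 2.4]{LPR26}, any two smooth densities are joined by a smooth optimal diffeomorphism.
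\end{example}

\begin{example}
Let $\Sigma$ be a closed hyperbolic surface, and suspend a homomorphism $\pi_1(\Sigma)\to SO(3)$ with dense image. This gives a Riemannian foliation of a sphere bundle over $\Sigma$, with dense hyperbolic leaves. By Theorem \ref{main:B}, the optimal map between $(g+\dv h)m$ and $gm$ is a diffeomorphism for all sufficiently small $h$. By Proposition \ref{prop:negative}, there are cohomologous smooth densities for which no continuous displacement field gives an optimal map.
\end{example}

\begin{thebibliography}{NWXZ26}

\bibitem[AK01]{AK01} J. A. \'Alvarez L\'opez and Y. A. Kordyukov, \emph{Long time behavior of leafwise heat flow for Riemannian foliations}, Compositio Math. 125 (2001), 129--153.

\bibitem[AS16]{AS16} S. N. Armstrong and Z. Shen, \emph{Lipschitz estimates in almost-periodic homogenization}, Comm. Pure Appl. Math. 69 (2016), 1882--1923.

\bibitem[Bon13]{Bon13} N. Bonnotte, \emph{From Knothe's rearrangement to Brenier's optimal transport map}, SIAM J. Math. Anal. 45 (2013), 64--87.

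\bibitem[Bre91]{Bre91} Y. Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991), 375--417.

\bibitem[Caf90]{Caf90} L. A. Caffarelli, \emph{Interior $W^{2,p}$ estimates for solutions of the Monge-Amp\`ere equation}, Ann. of Math. 131 (1990), 135--150.

\bibitem[Caf91]{Caf91} L. A. Caffarelli, \emph{Some regularity properties of solutions of Monge-Amp\`ere equation}, Comm. Pure Appl. Math. 44 (1991), 965--969.

\bibitem[CC95]{CC95} L. A. Caffarelli and X. Cabr\'e, \emph{Fully Nonlinear Elliptic Equations}, American Mathematical Society, 1995.

\bibitem[CL04]{CL04} L. A. Caffarelli and Y. Y. Li, \emph{A Liouville theorem for solutions of the Monge-Amp\`ere equation with periodic data}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 21 (2004), 97--120.

\bibitem[CNS84]{CNS84} L. A. Caffarelli, L. Nirenberg and J. Spruck, \emph{The Dirichlet problem for nonlinear second-order elliptic equations. I}, Comm. Pure Appl. Math. 37 (1984), 369--402.

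\bibitem[Car88]{Car88} Y. Carri\`ere, \emph{Feuilletages riemanniens \`a croissance polynomiale}, Comment. Math. Helv. 63 (1988), 1--20.

\bibitem[CG71]{CG71} J. Cheeger and D. Gromoll, \emph{The splitting theorem for manifolds of nonnegative Ricci curvature}, J. Differential Geom. 6 (1971), 119--128.

\bibitem[Cor99]{Cor99} D. Cordero-Erausquin, \emph{Sur le transport de mesures p\'eriodiques}, C. R. Acad. Sci. Paris S\'er. I Math. 329 (1999), 199--202.

\bibitem[Del04]{Del04} Ph. Delano\"e, \emph{Gradient rearrangement for diffeomorphisms of a compact manifold}, Differential Geom. Appl. 20 (2004), 145--165.

\bibitem[EM70]{EM70} D. G. Ebin and J. Marsden, \emph{Groups of diffeomorphisms and the motion of an incompressible fluid}, Ann. of Math. 92 (1970), 102--163.

\bibitem[Fig17]{Fig17} A. Figalli, \emph{The Monge-Amp\`ere Equation and Its Applications}, European Mathematical Society, 2017.

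\bibitem[GT01]{GT01} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem[GHO21]{GHO21} M. Goldman, M. Huesmann and F. Otto, \emph{Quantitative linearization results for the Monge-Amp\`ere equation}, Comm. Pure Appl. Math. 74 (2021), 2483--2560.

\bibitem[GS24]{GS24} A. Gonz\'alez-Sanz and S. Sheng, \emph{Linearization of Monge-Amp\`ere equations and statistical applications}, arXiv:2408.06534.

\bibitem[Gui73]{Gui73} Y. Guivarc'h, \emph{Croissance polynomiale et p\'eriodes des fonctions harmoniques}, Bull. Soc. Math. France 101 (1973), 333--379.

\bibitem[Hae84]{Hae84} A. Haefliger, \emph{Groupo\"ides d'holonomie et classifiants}, Ast\'erisque 116 (1984), 70--97.

\bibitem[Hue16]{Hue16} M. Huesmann, \emph{Optimal transport between random measures}, Ann. Inst. Henri Poincar\'e Probab. Stat. 52 (2016), 196--232.

\bibitem[HS13]{HS13} M. Huesmann and K.-T. Sturm, \emph{Optimal transport from Lebesgue to Poisson}, Ann. Probab. 41 (2013), 2426--2478.

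\bibitem[Kec95]{Kec95} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem[Koz78]{Koz78} S. M. Kozlov, \emph{Averaging of differential operators with almost periodic rapidly oscillating coefficients}, Mat. Sb. 107 (1978), 199--217.

\bibitem[LPR26]{LPR26} D. S. Ledesma, R. Possobon and C. S. Rodrigues, \emph{On foliated optimal transport}, arXiv:2610.03957.

\bibitem[Loe09]{Loe09} G. Loeper, \emph{On the regularity of solutions of optimal transportation problems}, Acta Math. 202 (2009), 241--283.

\bibitem[MTW05]{MTW05} X.-N. Ma, N. S. Trudinger and X.-J. Wang, \emph{Regularity of potential functions of the optimal transportation problem}, Arch. Ration. Mech. Anal. 177 (2005), 151--183.

\bibitem[McC01]{McC01} R. J. McCann, \emph{Polar factorization of maps on Riemannian manifolds}, Geom. Funct. Anal. 11 (2001), 589--608.

\bibitem[Mey63]{Mey63} N. G. Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa 17 (1963), 189--206.

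\bibitem[Mol88]{Mol88} P. Molino, \emph{Riemannian Foliations}, Birkh\"auser, 1988.

\bibitem[Mos65]{Mos65} J. Moser, \emph{On the volume elements on a manifold}, Trans. Amer. Math. Soc. 120 (1965), 286--294.

\bibitem[MS92]{MS92} J. Moser and M. Struwe, \emph{On a Liouville-type theorem for linear and nonlinear elliptic differential equations on a torus}, Bol. Soc. Brasil. Mat. 23 (1992), 1--20.

\bibitem[NWXZ26]{NWXZ26} W. Niu, Y. Wang, Y. Xu and J. Zhuge, \emph{Quantitative estimates in quasiperiodic elliptic homogenization with arbitrary frequencies}, arXiv:2611.39294.

\bibitem[Rag72]{Rag72} M. S. Raghunathan, \emph{Discrete Subgroups of Lie Groups}, Springer, 1972.

\end{thebibliography}

\end{document}
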